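\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rep}{\textsc{Repair}}

\title{The Parameterized Complexity of Repairing\\ Multi-Scale Point Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how hard it is to repair an inconsistent network of point constraints over $m$ totally ordered scales by deleting $k$ constraints. We classify this problem for every set of point relations, the same set being allowed at all scales. For the convex relations, and for $\{=,\neq\}$, we solve instances of size $n$ in time $f(k)\,m^{O(k)}n^{O(1)}$. Both cases are W[1]-hard in $k$ when $m$ is part of the input, and under the Exponential Time Hypothesis the exponent of $m$ cannot be lowered to $o(k/\log k)$. Both are fixed-parameter tractable in $k$ alone if the $k$ deletions are replaced by $k$ conversions to the next coarser scale.
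\end{abstract}

\section{Introduction}

Qualitative temporal information comes with a precision. One source reports that two events took place on the same day, while another orders them to the minute. Multi-scale formalisms attach a scale to each constraint, so that such reports can be combined \cite{euzenat,cbn15}. Cohen-Solal \cite{cs26} recently gave these formalisms a dense semantics, the analog scales, and showed that satisfiability of the full multi-scale point algebra is decidable in polynomial time when the scales are totally ordered. For deciding consistency, additional scales thus cost nothing.

A description merged from several sources is often inconsistent, and one then wants to give up as few constraints as possible. This is NP-hard at a single scale, so the natural question is whether it is fixed-parameter tractable (FPT) in the number $k$ of deleted constraints. At a single scale the answer is known. The problem contains Directed Feedback Arc Set \cite{chen}, its subset version \cite{chitnis} and Multicut \cite{bousquet,marxrazgon}. Osipov, Pilipczuk and Wahlstr\"om \cite{opw} proved that it is W[1]-hard if both $\leq$ and $\neq$ are allowed, and FPT otherwise.

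However, these results do not say what the scales cost when a network has to be repaired. The algorithms of \cite{kmpsw,opw} use Boolean variables to record the position of each instant relative to a few reference instants. With $m$ scales, this calls for Boolean constraints whose arity grows with $m$, and the algorithm used to solve them \cite{fa3} is exponential in the arity. In the related problem of correcting $k$ entries of a distance matrix to obtain an ultrametric, the number of levels is harmless \cite{fgm,broken}, but an exact distance is given there for every pair.

In this article, we determine the cost of the scales, for totally ordered scales and for every set of point relations used uniformly at all of them. Our main result concerns the convex relations $\{<,\leq,=\}$ and the relations $\{=,\neq\}$. For both sets, repair takes time $f(k)\,m^{O(k)}n^{O(1)}$, where $n$ is the input size. For both, it is W[1]-hard in $k$ when $m$ is unbounded, and the Exponential Time Hypothesis (ETH) excludes the time $f(k)\,m^{o(k/\log k)}n^{O(1)}$. We also show that $\{<,=,\neq\}$, which is FPT at one scale, is W[1]-hard at two. Finally, scales offer a gentler kind of repair: a constraint may have been reported too precisely, and can be converted to the next coarser scale. For the convex relations and for $\{=,\neq\}$, repair by $k$ such conversions is FPT in $k$ alone.

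Section~\ref{sec:background} recalls analog scales and the results that we use. Section~\ref{sec:conflicts} defines the problem and describes the conflicts of a network. Section~\ref{sec:thresholds} shows that a repair of a convex network is witnessed by $O(k)$ positions on the time line, whatever the number of scales. Sections~\ref{sec:convex} and~\ref{sec:equality} give the two algorithms, and Section~\ref{sec:hardness} gives the lower bounds. Section~\ref{sec:classification} assembles the classification, and Section~\ref{sec:conversion} treats repair by conversion.

\section{Background}\label{sec:background}

In this section, we fix the notation for multi-scale networks and state the results of parameterized complexity on which we rely.

\subsection{Analog Scales}

We number the scales from $1$, the coarsest, to $m$, the finest. Up to the isomorphism used in \cite{cs26}, an \emph{instant} is an element of $\Q^m$, and its granule at scale $j$ is given by its prefix $a|_j$ of length $j$. Prefixes are compared lexicographically.

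\begin{defn}
For $r\in\{<,\leq,=,\neq\}$, we write $a\mathrel{r_j}b$ when $a|_j\mathrel{r}b|_j$. A \emph{constraint} is an expression $x\mathrel{r_j}y$ on two distinct variables. A \emph{network over} $\cS\subseteq\{<,\leq,=,\neq\}$ is a finite multiset of constraints with $r\in\cS$. A \emph{solution} is an assignment of instants to the variables that satisfies all constraints.
\end{defn}

The relations $>$ and $\geq$ are obtained by exchanging the variables. Satisfiability is the same for the totally ordered qualitative scales of \cite{cbn15}. Indeed, a solution in $\Q^m$ meets finitely many granules, and conversely an instant can be replaced by the tuple of indices of its granules. Our results therefore hold for both semantics.

The \emph{upward conversion} $\uparrow$ \cite{euzenat} gives what a constraint implies at the next coarser scale. It turns $<_j$ and $\leq_j$ into $\leq_{j-1}$, and $=_j$ into $=_{j-1}$. It turns $\neq_j$, and every constraint of scale $1$, into the trivial constraint.

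\subsection{Parameterized Complexity}

A problem is FPT in $k$ if it can be solved in time $f(k)\,n^{O(1)}$ for a computable $f$. A W[1]-hard problem is not FPT unless $\mathrm{FPT}=\mathrm{W}[1]$.

An \emph{$s$--$t$ cut} of a digraph is a set of arcs meeting every path from $s$ to $t$. It is \emph{minimal} if no proper subset is a cut. We use flow augmentation in the following form, which is the case of minimal cuts in \cite[Theorem~3.2]{fa1}.

\begin{thm}[\cite{fa1}]\label{thm:flow}
Given a digraph $D$, vertices $s,t$ and an integer $\kappa$, one can compute in time $2^{O(\kappa^4\log\kappa)}|D|^{O(1)}$ a list of pairs $(D^+,\mathcal P)$, where $D^+$ is $D$ with added arcs and $\mathcal P$ is a family of at most $\kappa$ paths from $s$ to $t$ in $D^+$, with the following property. For every minimal $s$--$t$ cut $F$ of $D$ with $|F|\leq\kappa$, there is a pair such that:
\begin{itemize}
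\item the same vertices are reachable from $s$ in $D-F$ and in $D^+-F$;
\item each path of $\mathcal P$ contains exactly one arc of $F$, and each arc of $F$ lies on such a path.
\end{itemize}
\end{thm}

A Boolean relation is \emph{bijunctive} if it is a conjunction of clauses with at most two literals. Its \emph{Gaifman graph} joins two coordinates when the projection onto them is not all of $\{0,1\}^2$. The next result is a special case of \cite[Theorem~1.2]{fa3}, in the form given in \cite[Theorem~4]{opw}.

\begin{thm}[\cite{fa3}]\label{thm:boolean}
Given bijunctive constraints of arity at most $r$ whose Gaifman graphs are complete, finding an assignment that violates at most $k$ of them is FPT in $k+r$.
\end{thm}

For lower bounds we use \emph{binary CSP}. An instance is a graph with $\ell$ edges and no isolated vertex, a finite domain, and a nonempty list of allowed pairs of values for each edge. One asks for values of the vertices that give an allowed pair on every edge. This problem contains Clique and Partitioned Subgraph Isomorphism.

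\begin{thm}[see \cite{marx}]\label{thm:marx}
Binary CSP is W[1]-hard in $\ell$. Under ETH, it has no algorithm running in time $f(\ell)\,n^{o(\ell/\log\ell)}$.
\end{thm}

\section{Contributions}

\subsection{Conflicts and Repairs}\label{sec:conflicts}

In this section, we define the repair problem and bring it into the form used by both algorithms.

\begin{defn}
A \emph{repair} of a network $N$ is a submultiset $Z$ such that $N-Z$ is satisfiable. The problem $\Rep(\cS)$ takes $m$ in unary, a network over $\cS$ and an integer $k$, and asks for a repair of size at most $k$. We denote the input size by $n$.
\end{defn}

Equivalently, we look for an assignment that violates at most $k$ constraints. A constraint can be made undeletable, or \emph{crisp}, by repeating it $k+1$ times. The other constraints are \emph{soft}.

Let $G_j(N)$ be the digraph on the variables with an arc $x\to y$ for each constraint $x<_i y$ or $x\leq_i y$ with $i\geq j$, and with arcs in both directions for each $x=_i y$ with $i\geq j$. A \emph{conflict at scale $j$} is a constraint $x<_j y$ or $x\neq_j y$ whose variables lie in the same strong component of $G_j(N)$. The next criterion is the classical test of \cite{vanbeek} when $m=1$. For $<$ and $\leq$, it is the characterization of parity graphs by progress measures \cite{jurdzinski}.

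\begin{prop}\label{prop:conflict}
A network $N$ is satisfiable if and only if it has no conflict. In that case, it has a solution $\sigma$ such that, for all $j$, $\sigma(x)=_j\sigma(y)$ holds exactly when $x$ and $y$ are in the same strong component of $G_j(N)$.
\end{prop}

\begin{proof}
Every arc of $G_j(N)$ implies $\leq_j$, so a conflict makes $N$ unsatisfiable. Suppose that there is none. Let the $j$-th coordinate of $\sigma(x)$ be the rank of the strong component of $x$ in a topological order of the components of $G_j(N)$. Since $G_j(N)\subseteq G_i(N)$ for $i\leq j$, the relation $=_j$ is as claimed, and none of the first $j$ coordinates decreases along an arc of $G_j(N)$. Thus all constraints $=_j$ and $\leq_j$ hold. The others hold because there is no conflict.
\end{proof}

We consider two cases. In the \emph{order case}, the network is over $\{<,\leq\}$. This covers all convex networks, because $x=_j y$ splits into $x\leq_j y$ and $y\leq_j x$, which are never violated together. In the \emph{equality case}, the network is over $\{=,\neq\}$. We prepare the instance in three standard steps.

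\begin{enumerate}
\item We use iterative compression \cite{rsv}. By inserting the constraints one at a time, we may assume that a repair $Y$ of size $k+1$ is known. Let $T$ be the set of left variables of the constraints of $Y$. We call them \emph{terminals}.
\item We replace each constraint $x\mathrel{r_j}y$ by a crisp constraint $x'\mathrel{r_j}y$, with $x'$ fresh, and a soft constraint, which is $x\leq_m x'$ in the order case and $x=_m x'$ in the equality case. Deleting the soft constraint has the same effect as deleting the original one. Until the end of Section~\ref{sec:equality}, $N$ is this new network, $V$ is its set of variables, and repairs consist of soft constraints.
\item We guess the values $\tau\colon T\to\Q^m$ of the terminals in a solution of the repaired network. Two such maps that satisfy the same constraints differ by a permutation of $\Q^m$ preserving all relations $r_j$, built coordinate by coordinate from order automorphisms of $\Q$. It is therefore enough to guess the order of the terminals and the lengths of the common prefixes of consecutive ones. This gives at most $(k+1)!\,(m+1)^{k+1}$ choices.
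\end{enumerate}

\begin{prop}\label{prop:terminal}
Let $Z$ be a set of soft constraints such that $N-Z$ is unsatisfiable. Then there are a terminal $p$ and a scale $j$ such that:
\begin{itemize}
\item in the order case, some closed walk of $G_j(N-Z)$ through $p$ uses a constraint $<_j$;
\item in the equality case, the component of $p$ in $G_j(N-Z)$ contains both variables of a constraint $\neq_j$.
\end{itemize}
\end{prop}

\begin{proof}
Delete from the original network the constraints corresponding to $Z$. By Proposition~\ref{prop:conflict}, there remain a constraint $x<_j y$ or $x\neq_j y$ and a path from $y$ to $x$ in the graph $G_j$. Together they are unsatisfiable, so they include a constraint of $Y$. Hence the path contains a terminal. It remains to subdivide these constraints as in step~2.
\end{proof}

\subsection{Thresholds}\label{sec:thresholds}

In this section, we turn the order case into a cut problem in a graph with $O(km)$ layers, following the single-scale encodings of \cite{kmpsw,opw}. We then show that $O(k)$ layers suffice to witness the cut.

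We begin with the property of analog scales that makes this possible. We write $R\circ R'$ for the set of pairs $(a,c)$ such that $a\mathrel Rb\mathrel{R'}c$ for some instant $b$.

\begin{prop}\label{prop:composition}
If $R$ and $R'$ belong to the list $<_1,\leq_1,<_2,\leq_2,\ldots,<_m,\leq_m$, then $R\circ R'$ is whichever of the two comes first.
\end{prop}

\begin{proof}
For two relations of the same scale $j$, this is the composition table of the dense order $\Q^j$. Let $R$ have scale $j$ and let $R'$ have a finer scale. Since $R'$ implies $\leq_j$, both $R\circ R'$ and $R'\circ R$ are contained in $R$. Every instant has an $R'$-predecessor and an $R'$-successor in its own granule of scale $j$, which gives the reverse inclusions.
\end{proof}

For a set $\theta$ of instants, let $\theta\cdot R=\{b\mid\exists a\in\theta,\ a\mathrel Rb\}$.

\begin{defn}
A \emph{threshold} is a set $\{\tau(p)\}\cdot R$, with $p\in T$ and $R$ in the above list. The set of thresholds is denoted by $\Theta$. We write $\theta\leq\theta'$ when $\theta\supseteq\theta'$.
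\end{defn}

Thresholds are final segments of $\Q^m$, so $\Theta$ is totally ordered, and $|\Theta|\leq2(k+1)m$. By Proposition~\ref{prop:composition}, each map $\theta\mapsto\theta\cdot R$ sends $\Theta$ to itself. These maps are monotone, and the map of $\leq_m$ is the identity. The greatest threshold containing $\tau(p)$ is $\iota_p=\{\tau(p)\}\cdot{\leq_m}$.

A sequence of constraints may carry a threshold through many values. The next proposition shows that two values are enough to arrive at the same place.

\begin{prop}\label{prop:shortcut}
Let $\theta_0\in\Theta$ and $\theta_i=\theta_{i-1}\cdot R_i$ for $1\leq i\leq r$, where $r\geq1$. There are thresholds $\eta_0,\ldots,\eta_r$, taking at most two values, such that $\eta_i=\eta_{i-1}\cdot R_i$ for $i\geq1$, $\eta_i\leq\theta_i$ for all $i$, and $\eta_r=\theta_r$.
\end{prop}

\begin{proof}
Let $j$ be the coarsest scale among the $R_i$, and put $\eta_i=\theta_0\cdot({\leq_j}\circ R_1\circ\cdots\circ R_i)$. Then $\eta_0\leq\theta_0$, and $\eta_i\leq\theta_i$ follows by monotonicity. By Proposition~\ref{prop:composition}, the relation in parentheses is always $\leq_j$ or $<_j$, and for $i=r$ it equals $R_1\circ\cdots\circ R_r$.
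\end{proof}

\begin{defn}
The digraph $H$ has the vertices $s$, $t$ and $(v,\theta)$, for $v\in V$ and $\theta\in\Theta$. Its arcs are:
\begin{itemize}
\item the \emph{descents} $(v,\theta)\to(v,\theta')$, for $\theta'<\theta$;
\item for each terminal $p$, the arc $s\to(p,\iota_p)$ and the arcs $(p,\theta)\to t$ with $\theta>\iota_p$;
\item for each constraint $c=(x\mathrel Ry)$ and each $\theta$, the arc $c[\theta]$ from $(x,\theta)$ to $(y,\theta\cdot R)$.
\end{itemize}
For a set $Z$ of soft constraints, $H-Z$ is $H$ without the arcs $z[\theta]$, $z\in Z$, $\theta\in\Theta$.
\end{defn}

\begin{prop}\label{prop:graph}
If $N-Z$ has a solution extending $\tau$, then $H-Z$ has no $s$--$t$ path. If $H-Z$ has no $s$--$t$ path, then $N-Z$ is satisfiable.
\end{prop}

\begin{proof}
If $\sigma$ is a solution extending $\tau$, no arc of $H-Z$ leaves $\{s\}\cup\{(v,\theta)\mid\sigma(v)\in\theta\}$. If $N-Z$ is unsatisfiable, the closed walk of Proposition~\ref{prop:terminal} has composition $<_j$. It leads in $H-Z$ from $(p,\iota_p)$ to $(p,\iota_p\cdot{<_j})$. The latter threshold does not contain $\tau(p)$, so this vertex has an arc to $t$.
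\end{proof}

For $\Theta'\subseteq\Theta$, let $H[\Theta']$ be the subgraph induced by $\{s,t\}\cup(V\times\Theta')$. We now prove the main structural result.

\begin{prop}\label{prop:few}
Suppose that $|Z|\leq k$ and that $H-Z$ has no $s$--$t$ path. Then there are a vertex set $A$ containing $s$ but not $t$, a subset $Z_0\subseteq Z$, a set $\Theta'$ of at most $10k+1$ thresholds, and thresholds $b_z\leq a_z$ in $\Theta'$ for each $z\in Z_0$, such that:
\begin{enumerate}
\item the arcs of $H$ leaving $A$ are exactly the $z[\theta]$ with $z\in Z_0$ and $b_z\leq\theta\leq a_z$;
\item those with $\theta\in\Theta'$ form a minimal $s$--$t$ cut $F$ of $H[\Theta']$.
\end{enumerate}
\end{prop}

\begin{proof}
The idea is to connect each deleted constraint to $s$ and to $t$ using $O(k)$ walks in total, and to apply Proposition~\ref{prop:shortcut} to each walk.

Let $B$ be the set of vertices that reach $t$ in $H-Z$. Let $A$ be the set of vertices reachable from $s$ in $H$ by a path avoiding $B$. An arc leaving $A$ enters $B$ from outside $B$, so it belongs to a constraint of $Z$. In particular, $A$ is closed under descents. Let $\alpha(v)$ be the greatest $\theta$ with $(v,\theta)\in A$, when there is one. For a terminal $p$, we have $\alpha(p)=\iota_p$.

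Let $Z_0$ consist of the constraints having an arc that leaves $A$. For $z=(x\leq_m y)$ in $Z_0$, put $a_z=\alpha(x)$, and let $b_z$ be the least $\theta$ with $(y,\theta)\in B$. Because of the descents, $(y,\theta)\in B$ holds exactly for $\theta\geq b_z$. This proves the first property.

Let $K$ consist of the terminals and of those variables of $Z_0$ for which $\alpha$ is defined. We first put in $\Theta'$ all $\alpha(v)$ with $v\in K$ and all $b_z$, that is, at most $4k+1$ thresholds.

\emph{Connecting to $t$.} For $z=(x\leq_m y)$ in $Z_0$, take a path of $H-Z$ from $(y,b_z)$ to $t$. Follow the same constraints while omitting the descents. By monotonicity, we still arrive at a vertex with an arc to $t$. By Proposition~\ref{prop:shortcut}, we can reach this vertex along the same constraints, after at most one initial descent, using two further thresholds. We add them to $\Theta'$, for a total of at most $2k$.

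\emph{Connecting to $s$.} Call $v\in K$ \emph{settled} if $(v,\alpha(v))$ is reachable from $s$ in $H[\Theta']$ without leaving $A$. Terminals are settled. We show that, as long as some $v\in K$ is not settled, two further thresholds settle one more variable. This adds at most $4k$ thresholds in total.

Take a path inside $A$ from $s$ to $(v,\alpha(v))$. It follows constraints $v_0\mathrel{R_1}v_1\cdots\mathrel{R_r}v_r$, with $v_0\in T$ and $v_r=v$. Define
\[
\theta_0=\alpha(v_0),\qquad\theta_i=\min\bigl(\theta_{i-1}\cdot R_i,\ \alpha(v_i)\bigr).
\]
By induction, $\theta_i$ is at least the threshold of the path after its $i$-th constraint. Hence $\theta_r=\alpha(v)$. Call an index $i$ \emph{tight} if $v_i\in K$ and $\theta_i=\alpha(v_i)$. The indices $0$ and $r$ are tight. If $\theta_i<\theta_{i-1}\cdot R_i$, then the $i$-th constraint has an arc leaving $A$, so it belongs to $Z_0$ and $i$ is tight.

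Choose consecutive tight indices $g<h$ such that $v_g$ is settled and $v_h$ is not. For $g<i<h$, we have $\theta_i=\theta_{i-1}\cdot R_i$. Apply Proposition~\ref{prop:shortcut} to $\theta_g$ and $R_{g+1},\ldots,R_h$, and add the values of $\eta_g,\ldots,\eta_h$ to $\Theta'$. For $g\leq i<h$, we have $\eta_i\leq\theta_i\leq\alpha(v_i)$. Thus $(v_{h-1},\eta_{h-1})$ is now reachable in $H[\Theta']$ without leaving $A$. Moreover, $\eta_h=\theta_{h-1}\cdot R_h\geq\alpha(v_h)$. If equality holds, the next arc settles $v_h$. Otherwise the $h$-th constraint is soft, so $\eta_{h-1}=\eta_h>\alpha(v_h)$. We then descend to $(v_{h-1},\alpha(v_h))$ and cross to $(v_h,\alpha(v_h))$, which settles $v_h$.

\emph{Minimality.} The set $F$ is a cut, since it contains all arcs of $H[\Theta']$ leaving $A$. For $z[\theta]\in F$ with $z=(x\leq_m y)$, we have built in $H[\Theta']$ a walk from $s$ through $(x,a_z)$, $(x,\theta)$, $(y,\theta)$ and $(y,b_z)$ to $t$ that uses no other arc of $F$.
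\end{proof}

\subsection{Convex Networks}\label{sec:convex}

In this section, we derive the algorithm for the convex relations. A cut of $H[\Theta']$ need not extend to a cut of $H$. We therefore use the small graph only to find an ordered list of candidates for each deleted constraint, and make the final choice in $H$. The idea of discarding candidates that occur in opposite orders on two flow paths comes from the bundled cut algorithm of \cite{fa1}.

\begin{thm}\label{thm:convex}
$\Rep(\{<,\leq,=\})$ can be solved in time $2^{O(k^8\log k)}\,m^{O(k)}\,n^{O(1)}$.
\end{thm}

\begin{proof}
We try every $\tau$ and every set $\Theta'$ of at most $10k+1$ thresholds. We apply Theorem~\ref{thm:flow}, with $\kappa=k(10k+1)$, to $H[\Theta']$ and also to its reverse, with $s$ and $t$ exchanged. We try every family $\mathcal P$ from the first application and every family $\mathcal Q$ from the second, reading the paths of $\mathcal Q$ from $s$ to $t$. Finally, we try every set of at most $k$ quadruples $(a,b,P,Q)$ with $b\leq a$ in $\Theta'$, $P\in\mathcal P$ and $Q\in\mathcal Q$. The number of choices is within the stated bound, and we process each of them in polynomial time as follows.

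A \emph{candidate} for $(a,b,P,Q)$ is a soft constraint $c$ such that $c[a]$ lies on $P$ and $c[b]$ lies on $Q$. We simultaneously discard all candidates $c$ for which some candidate precedes $c$ on $P$ and follows $c$ on $Q$. The remaining candidates $c_1,\ldots,c_r$ occur in the same order on both paths. Write $c_i=(w_{2i-1}\leq_m w_{2i})$. For each quadruple, we modify the full graph $H$:
\begin{itemize}
\item we remove the arcs $c_i[\theta]$, for all $i$ and all $\theta\in\Theta$ with $b\leq\theta\leq a$;
\item we add the arcs $(w_{h+1},b)\to(w_h,a)$, for $1\leq h<2r$.
\end{itemize}
Let $A^*$ be the set of vertices reachable from $s$ after all modifications. If $t\notin A^*$, we return the set $Z^*$ of constraints having an arc of $H$ that leaves $A^*$.

\emph{A returned set is a repair of size at most $k$.} Every arc of $H$ leaving $A^*$ is a removed arc. Hence $Z^*$ consists of soft constraints and $H-Z^*$ has no $s$--$t$ path, so $Z^*$ is a repair by Proposition~\ref{prop:graph}. Fix a quadruple, and suppose that its removed arc $c_i[\theta]$ leaves $A^*$. Then $(w_{2i-1},b)\in A^*$. The added arcs and the descents give $(w_h,a)\in A^*$ for all $h<2i-1$. Consequently, no arc $c_{i'}[\theta']$ with $i'<i$ and $\theta'\leq a$ leaves $A^*$. Each quadruple thus accounts for at most one element of $Z^*$.

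\emph{If a repair $Z$ of size at most $k$ exists, a set is returned.} Take $\tau$ from a solution of $N-Z$, and apply Propositions~\ref{prop:graph} and~\ref{prop:few}. We have $|F|\leq\kappa$. Take the families $\mathcal P$ and $\mathcal Q$ that Theorem~\ref{thm:flow} provides for $F$. For each $z\in Z_0$, take the quadruple in which $a=a_z$, $b=b_z$, $P$ contains $z[a]$ and $Q$ contains $z[b]$.

The vertices of $P$ before the arc $z[a]$ are reachable from $s$ in $H[\Theta']-F$, so they lie in $A$. The vertices of $Q$ after the arc $z[b]$ reach $t$ in $H[\Theta']-F$, so they lie outside $A$. If a candidate with left variable $x$ preceded $z$ on $P$ and followed it on $Q$, we would have $(x,a)\in A$ and $(x,b)\notin A$, although $A$ is closed under descents. Hence $z$ is not discarded, say $z=c_i$. We obtain
\[
(w_h,a)\in A\ \text{ for }h\leq2i-1,\qquad(w_h,b)\notin A\ \text{ for }h\geq2i.
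\]
Therefore no added arc leaves $A$. All arcs of $H$ that leave $A$ have been removed. Thus $A^*\subseteq A$ and $t\notin A^*$.
\end{proof}

\subsection{Equality Networks}\label{sec:equality}

In this section, we obtain the same dependence on $m$ for $\{=,\neq\}$. We extend the Boolean encoding of Multicut \cite{kmpsw,opw} to several scales, while keeping its arity independent of $m$.

\begin{thm}\label{thm:equality}
$\Rep(\{=,\neq\})$ can be solved in time $f(k)\,m^{O(k)}\,n^{O(1)}$.
\end{thm}

\begin{proof}
The idea is to guess $O(k)$ scales, and to protect every constraint having a variable that joins the terminals at some other scale.

Suppose that $Z$ is a repair with $|Z|\leq k$. Let $\sigma$ be a solution of $N-Z$ as in Proposition~\ref{prop:conflict}. We may assume that it extends $\tau$. Let $\lambda(v)$ be the greatest $j$ such that the component of $v$ in $G_j(N)$ contains a terminal, or $0$ if there is no such $j$. Define $\mu(v)$ in the same way with $G_j(N-Z)$, so that $\mu\leq\lambda$. We can compute $\lambda$, and we guess the set
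\[
J=\{\lambda(u),\mu(u)\mid u\text{ is a variable of a constraint of }Z\}
\]
among at most $(m+2)^{4k}$ possibilities.

We claim that $\lambda(v)\in J$ implies $\mu(v)\in J$. This is clear if $\mu(v)=\lambda(v)$. Otherwise, put $j=\mu(v)+1\leq\lambda(v)$. The component of $v$ contains a terminal in $G_j(N)$ but not in $G_j(N-Z)$. The latter component therefore contains a variable $u$ of $Z$. As $u$ and $v$ are connected in $G_i(N-Z)$ for all $i\leq j$, we get $\mu(v)=\mu(u)\in J$.

Let $\Gamma$ be the tree of all prefixes of the instants $\tau(p)$, $p\in T$, including the empty prefix. Let $\Gamma'$ consist of the leaves, the nodes with several children, and the nodes whose length is in $J$. Then $|\Gamma'|=O(k^2)$. For $\gamma\in\Gamma$, let $\hat\gamma$ be the shortest node of $\Gamma'$ that has $\gamma$ as a prefix. Every node of $\Gamma'$ extending $\gamma$ extends $\hat\gamma$. By the choice of $\sigma$, the longest prefix of $\sigma(v)$ in $\Gamma$ has length $\mu(v)$. If $\lambda(v)\in J$, this prefix is in $\Gamma'$ by the claim, and so
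\begin{equation}\label{eq:hat}
\gamma\text{ is a prefix of }\sigma(v)\iff\hat\gamma\text{ is a prefix of }\sigma(v).
\end{equation}

Call a soft constraint $u=_m v$ \emph{eligible} if $\lambda(u),\lambda(v)\in J$. All constraints of $Z$ are eligible. We introduce Boolean variables $v_\gamma$, for $v\in V$ and $\gamma\in\Gamma$, with the following crisp constraints:
\begin{itemize}
\item $p_\gamma$, for each terminal $p$ and each prefix $\gamma$ of $\tau(p)$;
\item $v_\gamma\leftrightarrow v_{\hat\gamma}$, for all $\gamma$, whenever $\lambda(v)\in J$;
\item $u_\gamma\leftrightarrow v_\gamma$, for each constraint $u=_j v$ other than the eligible ones and each $\gamma$ of length at most $j$;
\item $\neg u_\gamma\vee\neg v_\gamma$, for each constraint $u\neq_j v$ and each $\gamma$ of length $j$.
\end{itemize}
Each eligible constraint $u=_m v$ gives one soft Boolean constraint. It is the conjunction, over $\gamma,\delta\in\Gamma'$, of $u_\gamma\leftrightarrow v_\gamma$, of $u_\gamma\to u_\delta$ when $\delta$ is a prefix of $\gamma$, and of $\neg u_\gamma\vee\neg u_\delta$ when neither is a prefix of the other. This relation is bijunctive, has arity $O(k^2)$, and restricts every pair of its coordinates. Hence Theorem~\ref{thm:boolean} applies.

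Set $v_\gamma$ to true when $\gamma$ is a prefix of $\sigma(v)$. By (\ref{eq:hat}), this assignment violates only soft constraints that come from $Z$. Conversely, for any guess, take an assignment violating at most $k$ constraints, and let $Z^*$ be the corresponding eligible constraints. Every constraint $u=_j v$ of $N-Z^*$ gives $u_\gamma=v_\gamma$ for all $\gamma$ of length at most $j$. For an eligible constraint, this follows by passing through $\hat\gamma$. If $N-Z^*$ were unsatisfiable, Proposition~\ref{prop:terminal} would give a terminal $p$ and a constraint $u\neq_j v$ with $u_\gamma$ and $v_\gamma$ both true for $\gamma=\tau(p)|_j$. This is excluded, so $Z^*$ is a repair.
\end{proof}

\begin{rem}
In \cite{cs26}, a constraint is a tuple with one relation per scale. Theorems~\ref{thm:convex} and~\ref{thm:equality} remain true when a whole tuple is deleted at unit cost. Unsatisfiable tuples must be deleted in any case. The relations of Proposition~\ref{prop:composition} are totally ordered by inclusion, so a satisfiable convex tuple reduces to at most one order constraint in each direction. A satisfiable tuple over $\{=,\neq\}$ reduces to at most one $=_i$ and one $\neq_j$, with $i<j$. In both cases the two constraints are never violated together.
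\end{rem}

\subsection{Lower Bounds}\label{sec:hardness}

In this section, we show that the exponent of $m$ has to grow with $k$. The reduction stores a number as the scale at which two instants separate.

Let $d(a,b)$ be $m$ minus the length of the longest common prefix of $a$ and $b$. It satisfies $d(a,c)\leq\max(d(a,b),d(b,c))$. For $0\leq h<m$, the bound $d(x,y)\leq h$ is the constraint $x=_{m-h}y$, and the bound $d(x,y)\geq h+1$ is the constraint $x\neq_{m-h}y$. For a pair $X=(x_1,x_2)$, we write $|X|=d(x_1,x_2)$.

Our gadget forces parallel paths to be cut at the same position, a familiar device for cut problems \cite{marxrazgon,pw}. Fix an integer $q$ and put $m=2q+1$.

\begin{defn}
Let $X=(x_1,x_2)$ and $Y=(y_1,y_2)$ be disjoint pairs of variables, let $o\in\{0,q\}$, and put $h=o+q$. A \emph{ladder} from $X$ to $Y$ with \emph{offset} $o$ has \emph{columns} $(w_{1,c},\ldots,w_{4,c})$ for $0\leq c\leq q$. Here $(w_{1,0},w_{2,0})=X$, $(w_{3,q},w_{4,q})=Y$, and the other variables are fresh. Its soft constraints are $w_{\rho,c-1}=_m w_{\rho,c}$, for $1\leq\rho\leq4$ and $1\leq c\leq q$. Its crisp constraints say that any two variables of a column are at distance at most $h$, that $d(x_1,y_1)\geq h+1$, and that the following \emph{bounds of index $c$} hold for $1\leq c\leq q$:
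\begin{itemize}
\item in a \emph{lower} ladder, $d(w_{1,c-1},w_{2,c-1})\geq o+c$ and $d(w_{3,c},w_{4,c})\geq o+q+1-c$;
\item in an \emph{upper} ladder, where $o=0$, $d(w_{1,c-1},w_{2,c-1})\leq q+1-c$ and $d(w_{3,c},w_{4,c})\leq c$.
\end{itemize}
\end{defn}

\begin{prop}\label{prop:ladder}
A ladder has the following properties.
\begin{enumerate}
\item An assignment satisfying its crisp constraints violates at least four soft ones. If it violates exactly four, there is an index $c$, the \emph{break}, such that $(w_{1,c-1},w_{2,c-1})$ has the value of $X$ and $(w_{3,c},w_{4,c})$ has the value of $Y$.
\item Suppose that $X$ and $Y$ have values with $|X|,|Y|\leq h<d(x_1,y_1)$, and that $|X|$ and $|Y|$ satisfy the first and the second bound of index $c$, respectively. These values extend to an assignment that violates only four soft constraints and has $d(w_{1,c'-1},w_{3,c'})=0$ for all $c'\neq c$.
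\end{enumerate}
\end{prop}

\begin{proof}
If at least one soft constraint held between each two consecutive columns, all variables would be within distance $h$ of each other, contrary to $d(x_1,y_1)>h$. Hence all four are violated between some columns $c-1$ and $c$. If no other is violated, the remaining equalities give the first property.

For the second, give the columns before $c$ the value $(x_1,x_2,x_1,x^*)$, and the other columns the value $(y_1,y^*,y_1,y_2)$. In an upper ladder, take $x^*=x_1$ and $y^*=y_1$. In a lower ladder, take $x^*>x_1$ and $y^*>y_1$ with $d(x_1,x^*)=d(y_1,y^*)=h$. The pairs $(x_1,x^*)$ and $(y_1,y^*)$ satisfy the bounds of every index. The pair $X$ receives the bounds of index at most $c$, and $Y$ those of index at least $c$. In both cases the bound of index $c$ is the strongest. The other requirements are immediate.
\end{proof}

We now combine ladders to encode arbitrary binary constraints.

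\begin{thm}\label{thm:hard}
Let $\cS$ contain $\{=,\neq\}$, $\{<,=\}$ or $\{<,\leq\}$. With $m$ part of the input, $\Rep(\cS)$ is W[1]-hard in $k$. Under ETH, it cannot be solved in time $f(k)\,n^{o(k/\log k)}$, and hence not in time $f(k)\,m^{o(k/\log k)}n^{O(1)}$.
\end{thm}

\begin{proof}
Take a binary CSP with $\ell$ edges. After padding, its domain is $[q]=\{1,\ldots,q\}$ and each list has $q$ entries, possibly repeated. Introduce an unknown $i_u\in[q]$ for each vertex and an unknown $i_e\in[q]$ for each edge. For each end $u$ of $e$, we require $\pi(i_e)=i_u$, where $\pi(i)$ is the value of $u$ in the $i$-th pair allowed on $e$. This equation is the conjunction of
\[
\pi(i_e)+(q+1-i_u)\geq q+1\quad\text{and}\quad(q+1-\pi(i_e))+i_u\geq q+1.
\]
We obtain $4\ell$ inequalities of the form $g(i)+g'(i')\geq q+1$, with $g,g'\colon[q]\to[q]$. They contain $8\ell$ occurrences of unknowns, and every unknown occurs at least twice. Let $g_\omega$ be the function applied at the occurrence $\omega$. We order the occurrences of each unknown cyclically.

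For each $\omega$, create two pairs of variables $X_\omega$ and $Y_\omega$, and let $U_\omega$ be the pair formed by their first variables. We add:
\begin{enumerate}
\item[(a)] for each $\omega$, a lower ladder of offset $0$ from $X_\omega$ to $Y_\omega$, with the extra crisp constraints $d(w_{1,c-1},w_{3,c})\leq q+g_\omega(c)$ for $c\in[q]$;
\item[(b)] for each $\omega$ with cyclic successor $\omega'$, an upper ladder from $Y_\omega$ to $X_{\omega'}$;
\item[(c)] for each inequality, with occurrences $\omega$ and $\omega'$, a lower ladder of offset $q$ from $U_\omega$ to $U_{\omega'}$.
\end{enumerate}
There are $20\ell$ ladders, and we put $k=80\ell$. The network is over $\{=,\neq\}$ and has polynomial size.

Suppose that an assignment violates at most $k$ constraints. By Proposition~\ref{prop:ladder}, it violates exactly four in each ladder. Let $c_\omega$ be the break of the ladder (a) of $\omega$. Then
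\[
|X_\omega|\geq c_\omega,\qquad|Y_\omega|\geq q+1-c_\omega,\qquad|U_\omega|\leq q+g_\omega(c_\omega).
\]
A ladder (b) gives $|Y_\omega|+|X_{\omega'}|\leq q+1$, and hence $c_{\omega'}\leq c_\omega$. Going around the cycle, we see that all occurrences of an unknown have the same break, which we take as its value. A ladder (c) gives $|U_\omega|+|U_{\omega'}|\geq3q+1$, and hence $g_\omega(c_\omega)+g_{\omega'}(c_{\omega'})\geq q+1$. All inequalities are thus satisfied.

Conversely, suppose that the inequalities have a solution. Put the four variables of each occurrence in a separate granule of scale $1$, in an order fixed in advance. Variables of different occurrences are then at distance $2q+1$. If the unknown of $\omega$ has value $i$, choose increasing pairs $X_\omega$ and $Y_\omega$, with $X_\omega$ before $Y_\omega$, such that
\[
|X_\omega|=i,\qquad|Y_\omega|=q+1-i,\qquad|U_\omega|=q+g_\omega(i).
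\]
This is possible because the third distance exceeds the other two and is at most $2q$. Apply the second part of Proposition~\ref{prop:ladder}, with $c=i$ in the ladders (a) and (b), and with $c=g_\omega(i)$ in the ladders (c). The extra constraint of index $i$ in (a) holds with equality, and the other extra constraints concern distance $0$. Only $k$ constraints are violated.

In this assignment, the order of the two variables of each constraint $\neq_j$ is known in advance: it does not depend on the values of the unknowns. We may therefore replace each $\neq_j$ by $<_j$ in that direction. The first half of the proof remains valid, since $<_j$ implies $\neq_j$. This treats $\{<,=\}$, and splitting the equalities treats $\{<,\leq\}$. We conclude by Theorem~\ref{thm:marx}, since $k=O(\ell)$ and $m\leq n$.
\end{proof}

For $\{<,=,\neq\}$, the second scale already causes hardness.

\begin{prop}\label{prop:two}
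If $\cS$ contains $\{\leq,\neq\}$ or $\{<,=,\neq\}$, then $\Rep(\cS)$ is W[1]-hard in $k$ for every fixed $m\geq2$.
\end{prop}

\begin{proof}
Repair is W[1]-hard for networks of constraints $\leq_1$ and $\neq_1$ \cite[Theorem~1]{opw}. Replace each $x\leq_1y$ by $x=_1w$ and $w<_2y$, with $w$ fresh. If $x\leq_1y$ holds, some $w$ satisfies both constraints. Otherwise no $w$ satisfies both, and $w=x$ satisfies one. The minimum number of violations is thus unchanged.
\end{proof}

\subsection{Classification}\label{sec:classification}

In this section, we combine the preceding results to settle all sixteen sets of point relations.

\begin{thm}\label{thm:main}
Let $\cS\subseteq\{<,\leq,=,\neq\}$.
\begin{enumerate}
\item If $\cS\subseteq\{\leq,=\}$ or $\cS\subseteq\{<,\neq\}$, then $\Rep(\cS)$ is FPT in $k$, even with $m$ part of the input.
\item If $\cS$ is $\{<,=\}$, $\{<,\leq\}$, $\{<,\leq,=\}$ or $\{=,\neq\}$, then $\Rep(\cS)$ can be solved in time $f(k)\,m^{O(k)}n^{O(1)}$. With $m$ part of the input, it is W[1]-hard in $k$, and under ETH it cannot be solved in time $f(k)\,m^{o(k/\log k)}n^{O(1)}$.
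\item Otherwise, $\Rep(\cS)$ is W[1]-hard in $k$ for every fixed $m\geq2$.
\end{enumerate}
\end{thm}

\begin{proof}
A network over $\{\leq,=\}$ has a constant solution. A network over $\{<,\neq\}$ is satisfiable exactly when its constraints $<$ form an acyclic digraph, since the variables can then receive distinct first coordinates in a topological order. Its repair problem is therefore Directed Feedback Arc Set, which is FPT \cite{chen}. The second case follows from Theorems~\ref{thm:convex}, \ref{thm:equality} and~\ref{thm:hard}. Each of the five remaining sets contains $\{\leq,\neq\}$ or $\{<,=,\neq\}$, so Proposition~\ref{prop:two} applies.
\end{proof}

The convex case can also be stated for graphs. With two priorities, the following problem is Directed Subset Feedback Arc Set \cite{chitnis}.

\begin{cor}
Given a digraph whose arcs have priorities in $\{1,\ldots,2m\}$, one can decide in time $2^{O(k^8\log k)}m^{O(k)}n^{O(1)}$ whether deleting at most $k$ arcs makes the least priority of every cycle even. With $m$ part of the input, this problem is W[1]-hard in $k$.
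\end{cor}

\begin{proof}
Loops are handled directly. Read the priority $2j-1$ as $<_j$ and the priority $2j$ as $\leq_j$. There is a conflict exactly when some cycle has an odd least priority, so the problem is $\Rep(\{<,\leq\})$.
\end{proof}

\subsection{Repair by Upward Conversion}\label{sec:conversion}

In this section, we replace deletions by losses of precision. A \emph{conversion} replaces one constraint $c$ by ${\uparrow}c$. The same constraint may be converted several times, and each conversion is counted.

\begin{example}
Suppose that $x$ is before $y$, $y$ is before $z$, and $z$ is before $x$, all at the scale of minutes. One conversion weakens the last constraint to ``$z$ is not in a later hour than $x$''. The network becomes satisfiable and implies that the three events take place in the same hour, which a deletion would not retain.
\end{example}

\begin{thm}\label{thm:conversion}
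For networks over $\{<,\leq,=\}$ and for networks over $\{=,\neq\}$, deciding whether at most $k$ conversions make the network satisfiable is FPT in $k$, even with $m$ part of the input.
\end{thm}

\begin{proof}
We reduce to $\Rep$ with at most $k$ scales. Converting a constraint of scale $j$ removes its arcs from $G_j$, changes no other $G_i$, and creates no constraint $<$ or $\neq$. It therefore creates no conflict, and removes conflicts only at scale $j$. Let $J$ be the set of scales at which the input has a conflict. We accept if $J$ is empty and reject if $|J|>k$. For $j\notin J$, no conflict at scale $j$ can ever arise. We may thus replace each such $<_j$ by $\leq_j$ and drop each such $\neq_j$.

Let $N^+$ contain, for each remaining constraint $c$, all nontrivial members of the sequence $c,{\uparrow}c,{\uparrow}{\uparrow}c,\ldots$ Each member implies the next. The number of members violated by an assignment is thus the number of conversions that $c$ needs in order to hold. Hence $k$ conversions suffice exactly when $N^+$ has a repair of size at most $k$.

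All constraints $<$ and $\neq$ of $N^+$ have their scale in $J$. Move every constraint of scale $i$ to the scale $|\{j\in J\mid j\leq i\}|$, and drop it if this number is $0$. Up to renumbering, this preserves the graphs $G_j$ with $j\in J$, and therefore the conflicts, of every subnetwork. We conclude by Proposition~\ref{prop:conflict} and by Theorem~\ref{thm:convex} or~\ref{thm:equality} with $m\leq k$.
\end{proof}

\section{Conclusion}

We classified the parameterized complexity of repairing point networks over totally ordered scales, when the same relations are allowed at every scale. The number of scales does not affect the tractability of satisfiability, but it does affect that of repair. For convex networks and for equality networks, $k$ deletions can be found at the price of a factor $m^{O(k)}$, whose exponent is optimal up to a logarithmic factor under ETH. This factor disappears when constraints are weakened one scale at a time.

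Several questions remain open. One is to close the logarithmic gap in the exponent. Another is to classify sets of relations that vary from scale to scale. Finally, our reduction uses one-sided bounds on the scale at which two instants separate. We do not know whether repair is FPT in $k$ alone when only some pairs are constrained, but each constraint prescribes a basic relation at every scale.

\begin{thebibliography}{99}

\bibitem{broken} S.~Bandyapadhyay, W.~Lochet, D.~Lokshtanov, S.~Saurabh, C.~Sonar, V.~Surianarayanan and J.~Xue. How to fix a broken metric: a linear kernel, tight bounds, and tree metrics. arXiv:2610.07690, 2026.

\bibitem{bousquet} N.~Bousquet, J.~Daligault and S.~Thomass\'e. Multicut is FPT. \emph{SIAM J. Comput.}, 47(1), 2018.

\bibitem{chen} J.~Chen, Y.~Liu, S.~Lu, B.~O'Sullivan and I.~Razgon. A fixed-parameter algorithm for the directed feedback vertex set problem. \emph{J. ACM}, 55(5), 2008.

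\bibitem{chitnis} R.~Chitnis, M.~Cygan, M.~Hajiaghayi and D.~Marx. Directed subset feedback vertex set is fixed-parameter tractable. \emph{ACM Trans. Algorithms}, 11(4), 2015.

\bibitem{cs26} Q.~Cohen-Solal. The largest tractable subclass of multi-scale Allen temporal reasoning. arXiv:2611.24498, 2026.

\bibitem{cbn15} Q.~Cohen-Solal, M.~Bouzid and A.~Niveau. An algebra of granular temporal relations for qualitative reasoning. In \emph{IJCAI}, 2015.

\bibitem{euzenat} J.~Euzenat. An algebraic approach to granularity in qualitative time and space representation. In \emph{IJCAI}, 1995.

\bibitem{fgm} F.~V. Fomin, P.~A. Golovach and Y.~H. More. Ultrametric violation distance: polynomial kernel and FPT algorithm. arXiv:2608.09546, 2026.

\bibitem{jurdzinski} M.~Jurdzi\'nski. Small progress measures for solving parity games. In \emph{STACS}, 2000.

\bibitem{fa1} E.~J. Kim, S.~Kratsch, M.~Pilipczuk and M.~Wahlstr\"om. Flow-augmentation I: directed graphs. arXiv:2111.03450.

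\bibitem{fa3} E.~J. Kim, S.~Kratsch, M.~Pilipczuk and M.~Wahlstr\"om. Flow-augmentation III: complexity dichotomy for Boolean CSPs parameterized by the number of unsatisfied constraints. arXiv:2207.07422.

\bibitem{kmpsw} E.~J. Kim, T.~Masa\v{r}\'{\i}k, M.~Pilipczuk, R.~Sharma and M.~Wahlstr\"om. On weighted graph separation problems and flow augmentation. \emph{SIAM J. Discrete Math.}, 38(1), 2024.

\bibitem{marx} D.~Marx. Can you beat treewidth? \emph{Theory of Computing}, 6, 2010.

\bibitem{marxrazgon} D.~Marx and I.~Razgon. Fixed-parameter tractability of multicut parameterized by the size of the cutset. \emph{SIAM J. Comput.}, 43(2), 2014.

\bibitem{opw} G.~Osipov, M.~Pilipczuk and M.~Wahlstr\"om. Parameterized complexity of MinCSP over the point algebra. In \emph{ESA}, 2024. arXiv:2310.05839.

\bibitem{pw} M.~Pilipczuk and M.~Wahlstr\"om. Directed multicut is W[1]-hard, even for four terminal pairs. \emph{ACM Trans. Comput. Theory}, 10(3), 2018.

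\bibitem{rsv} B.~Reed, K.~Smith and A.~Vetta. Finding odd cycle transversals. \emph{Oper. Res. Lett.}, 32(4), 2004.

\bibitem{vanbeek} P.~van Beek. Reasoning about qualitative temporal information. \emph{Artificial Intelligence}, 58, 1992.

\end{thebibliography}

\end{document}
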